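\documentclass[11pt,a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\No}{No}
\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{^{\rm T}}
\newcommand{\E}{\mathbb E}
\newcommand{\op}{{\rm op}}

\begin{document}
\title{Worst-case Approximation of Multi-scale Factor Matrices\\ by Cholesky Whitening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cholesky whitening turns a matrix with two-valued columns into a multi-scale orthogonal matrix, and Xu and Duan used this fact to build a prior that needs no partition tree. We determine how much of a tree-structured factor matrix this construction can miss. For an $n\times k$ multi-scale orthogonal matrix, let $k$ and $L=\log(n/k)$ tend to infinity. In the worst case, the squared Frobenius norm of its projection onto the best $K$ whitened columns is
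\[
\min\{k,\ \log_2K+K\log L/L\}+o(k).
\]
Thus at the true depth $K=k$, the entire support of the prior is asymptotically orthogonal to some multi-scale matrix. Capturing a fixed fraction of every such matrix requires exponential depth for shallow trees, and depth of order $kL/\log L$ for deep ones. We also find the worst-case depth, with its leading constant, for approximating an arbitrary orthonormal $k$-frame with relative error $\epsilon\to0$, provided $\log(1/\epsilon)=o(L)$.
\end{abstract}
{\bf keywords: }Binary Factorization, Coin Weighing, Multi-scale Stiefel Manifold, Prior Support.

\section{Introduction}
A factor model describes matrix-valued data through the column space of a matrix $Q_0\in\mathbb R^{n\times k}$ with orthonormal columns. In a multi-scale factor model, the rows are split recursively by a binary tree, and the $j$th column takes one value on each of the at most $2^j$ cells at level $j$. \citet{xu} observed that this pattern can be generated without the tree: it suffices to orthonormalize, in order, columns that each take two values. They built the multi-scale orthogonal prior on this observation and proved a Kullback--Leibler support theorem for it.

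Their proof takes the true $Q_0$ to be the transform of some matrix with two-valued columns. This is a restriction, because a tree can choose the $2^j$ values in column $j$ almost freely, whereas after whitening they are shifted subset sums of $j$ numbers. A dimension count shows that the two families differ, but says little about the distance between them. Two questions remain: (i) how far can a multi-scale matrix be from the support of the prior? (ii) if the prior is given $K>k$ levels, how large must $K$ be to close the gap?

The closest earlier results concern a single vector. A unit vector can be approximated to fixed accuracy by one with $O(\log n)$ distinct values \citep{bollobas}, and \citet{zadeh} bound by $O(q/\log n)$ the squared correlation of the vector $(i^{-1/2})_i$ with any $q$-valued vector. Since $K$ levels allow $2^K$ values, this forces only $K\ge\log_2\log n-O(1)$. The additive structure is used in work on representing fast-growing sequences exactly as subset sums \citep{moulton,develin,lovitz}. The best bound there is that the first $N$ powers of two need $(2-o(1))N/\log_2N$ summands. It is proved with determinants by \citet{grozev}, who also reports an entropy bound with the same leading term announced by Moulton. For one column these results already point to the rate $\log n/\log\log n$. They do not say whether many columns can share levels, how the cost depends on the accuracy, or what changes for a multi-scale target. Factorizations with one binary and one real factor were studied by \citet{slawski} and \citet{kueng}, with the emphasis on exact decomposition and recovery.

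We answer (i) and (ii) to leading order as $k$ and $n/k$ tend to infinity, with no condition on their relative growth. About $\log_2K$ coarse factors can be captured at negligible cost. Each further factor costs $\log(n/k)/\log\log(n/k)$ levels in the worst case, and sharing levels among factors saves nothing. Our approximations adapt the coin-weighing designs of \citet{lindstrom} and \citet{cantor}, in the Fourier form used by \citet{bshouty}. The matching bounds build on the entropy argument for coin weighing \citep{erdos,pippenger}. The main additional step is an amplification lemma, which makes that argument sharp for approximations of only constant quality, uniformly in the number of columns.

\section{Approximation Power of the Multi-scale Orthogonal Prior}

\subsection{Reducing the Support to Binary Matrices}
Let $\mathcal V^{k,n}=\{Q\in\mathbb R^{n\times k}:Q\T Q=I_k\}$. Given bi-partitions $(C_{(j)1},C_{(j)2})$ of $[n]$ for $j=1,\ldots,k$, the cells at level $j$ are the non-empty sets $C_{(1)h_1}\cap\cdots\cap C_{(j)h_j}$. Following \citet{xu}, we call $Q\in\mathcal V^{k,n}$ multi-scale if, for some bi-partitions, its $j$th column is constant on each cell at level $j$, for every $j$. These matrices form the set $\mathcal M^{k,n}$.

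The prior with $K\le n$ levels draws a full-rank $X\in\mathbb R^{n\times K}$ having at most two values in each column. It returns $Q=X\{\mathcal L(X\T X)\}^{-\rm T}$, where $\mathcal L$ is the lower Cholesky factor. Its support $\mathcal S^{K,n}$ is the closure of the set of all such $Q$. Nothing else about the prior matters below. For $Q_0\in\mathcal V^{k,n}$, define
\[
\Phi_K(Q_0)=\max_{Q\in\mathcal S^{K,n}}\|Q\T Q_0\|_F^2
=k-\min_{Q\in\mathcal S^{K,n}}\|(I-QQ\T)Q_0\|_F^2 .
\]
We read $\Phi_K(Q_0)\in[0,k]$ as the number of factors that $K$ levels can capture.

It is easier to work with binary matrices. For $V\in\mathbb R^{n\times r}$, let
\[
\Psi_K(V)=\|V\|_F^2-\min\{\|V-WA\|_F^2:\ W\in\{0,1\}^{n\times K},\ A\in\mathbb R^{K\times r}\}.
\]
Then
\begin{equation}\label{eq:binary}
\Psi_K(Q_0)\le\Phi_K(Q_0)\le\Psi_{K+1}(Q_0).
\end{equation}
For the first inequality, take a basis among the columns of $W$, complete it to rank $K$ with coordinate vectors, and note that whitening preserves the column space. For the second, the columns of $X$ lie in the span of $K$ binary vectors and the vector of ones. There are finitely many such spans, so this property passes to the closure.

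\subsection{Number of Captured Factors}
Throughout, $\log$ is the natural logarithm and $L=\log(n/k)$. Asymptotic statements hold along every sequence of parameters satisfying the stated limits.

\begin{theorem}[Captured factors]\label{thm:capture}
Suppose $L\to\infty$. Uniformly over $1\le K\le n$,
\begin{equation}\label{eq:all}
\inf_{Q_0\in\mathcal V^{k,n}}\Phi_K(Q_0)=\min\Big\{k,\ \frac{K\log L}{L}\Big\}+o(k).
\end{equation}
If also $k\to\infty$, then uniformly over $1\le K\le n$,
\begin{equation}\label{eq:tree}
\inf_{Q_0\in\mathcal M^{k,n}}\Phi_K(Q_0)=\min\Big\{k,\ \log_2K+\frac{K\log L}{L}\Big\}+o(k).
\end{equation}
\end{theorem}

In \eqref{eq:all}, $k$ may be fixed or may be any $o(n)$. The term $\log_2K$ in \eqref{eq:tree} comes from listing the indicators of all cells at one level of the tree. Hence, up to $o(k)$, this obvious device is the only worst-case benefit of the target being multi-scale.

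\subsection{Depth Needed for a Given Accuracy}
Let $K_\epsilon(Q_0)$ be the least $K$ with $\Phi_K(Q_0)\ge(1-\epsilon^2)k$. Inverting \eqref{eq:tree} shows a change of regime when the tree has depth of order $\log\log n$.

\begin{corollary}\label{cor:depth}
Fix $\epsilon\in(0,1)$, let $k,L\to\infty$, and write $\alpha=1-\epsilon^2$ and $K^*=\max_{Q_0\in\mathcal M^{k,n}}K_\epsilon(Q_0)$. If $\alpha k\le\log_2L$, then $K^*=2^{(\alpha+o(1))k}$. If $\liminf\alpha k/\log_2L>1$, then
\[
K^*=(1+o(1))\,(\alpha k-\log_2L)\,\frac{L}{\log L}.
\]
\end{corollary}

The remainder $o(k)$ in Theorem~\ref{thm:capture} hides the cost of high accuracy, which the next result supplies.

\begin{theorem}[High accuracy]\label{thm:accuracy}
Let $b=\log(1/\epsilon)$, and suppose $b\to\infty$ and $L/b\to\infty$. Then
\[
\max_{Q_0\in\mathcal V^{k,n}}K_\epsilon(Q_0)=(1+o(1))\,\frac{kL}{\log(L/b)}.
\]
If also $k/\log L\to\infty$, the same formula holds for the maximum over $\mathcal M^{k,n}$.
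\end{theorem}

For instance, the error $\epsilon=L^{-100}$ requires depth $(1+o(1))kL/\log L$, and the error $\epsilon=e^{-\sqrt L}$ requires asymptotically twice as much.

\section{Constructing the Approximations and the Hard Matrices}
An entry of $WA$ is a subset sum of a column of $A$. After a rotation, the entries of $Q_0$ that matter have magnitudes between about $n^{-1/2}$ and $k^{-1/2}$, a range of logarithmic length $L/2$. Binary expansion covers a factor of two per summand. The following number system covers far more.

\begin{lemma}\label{lem:float}
Let $0<\gamma\le1/2$ and suppose $\lambda=\tau/\log(1/\gamma)\to\infty$. There is a list of $(2+o(1))\tau/\log\lambda$ real numbers such that every $x$ with $1\le|x|\le e^\tau$ is within $\gamma|x|$ of the sum of a sublist.
\end{lemma}

The hard matrices spread their norm evenly over this range. Take an integer $R\ge2$ and blocks $G_1,\ldots,G_M\in\mathbb R^{m\times r}$, where
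\[
M\le M_0(m):=\Big\lfloor\frac{\log\{n/(2m)\}}{2\log R}\Big\rfloor .
\]
Write $G\in\mathbb R^{mM\times r}$ for the stacked blocks. The \emph{layered matrix} $V\in\mathbb R^{n\times r}$ consists of $R^{2s}$ copies of $R^{-s}G_s/\sqrt{mM}$ for each $s=1,\ldots,M$, followed by zero rows. The copies fit because $m\sum_sR^{2s}\le2mR^{2M}\le n$. The matrix $V$ has at most $mM+1$ distinct rows, and $V\T V=G\T G/(mM)$. Since each row of $W$ can be optimized separately, every $A\in\mathbb R^{K\times r}$ satisfies
\begin{equation}\label{eq:layer}
\min_{W\in\{0,1\}^{n\times K}}\Big\|V-\frac{WA}{\sqrt{mM}}\Big\|_F^2
=\frac1{mM}\sum_{s=1}^M\ \min_{W_s\in\{0,1\}^{m\times K}}\|G_s-R^sW_sA\|_F^2 .
\end{equation}
A matrix with few distinct rows can be placed inside a multi-scale one by adding a few columns.

\begin{lemma}\label{lem:embed}
If $V\in\mathbb R^{n\times r}$ has at most $2^h$ distinct rows and $k=h+r\le n$, then the columns of $V$ lie in the column space of some $Q_0\in\mathcal M^{k,n}$.
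\end{lemma}

Whenever the column space of $Q_0\in\mathcal V^{k,n}$ contains that of $V$, we have $V=Q_0B$ with $\|B\|_\op=\|V\|_\op$. Therefore
\begin{equation}\label{eq:transfer}
\|V\|_F^2-\Psi_K(V)\le\|V\|_\op^2\,\{k-\Psi_K(Q_0)\}.
\end{equation}

To see why a layered matrix is hard, add one row of $W$ from each layer. The sum has about $(K/2)\log M$ units of entropy at most. Because the layers have different magnitudes, they can be read off from the sum one after another, and together they account for about $rM\log R\approx rL/2$ units. The next lemma makes this precise when each layer is only partly captured. For $g\in\mathbb R^r$, put
\begin{equation}\label{eq:gain}
c_s(g)=\max\{2g\T y-\|y\|^2:\ y=R^sA\T w,\ w\in\{0,1\}^K,\ \|y\|\le2\sqrt r\}.
\end{equation}
This function is convex and $4\sqrt r$-Lipschitz. For $g\in\{\pm1\}^r$, the norm constraint excludes only choices that are worse than $y=0$, so $c_s(g)=r-\min_w\|g-R^sA\T w\|^2$.

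\begin{lemma}[Amplification]\label{lem:amplify}
For every $\delta\in(0,1)$ there are an integer $R\ge2$ and a constant $C$, depending only on $\delta$, with the following property. For all $K,M,r\ge1$, all $A\in\mathbb R^{K\times r}$, and $g$ uniform on $\{\pm1\}^r$,
\[
\frac1M\sum_{s=1}^M\E\,c_s(g)\le\delta r+(1+\delta)\frac{K(\log M+C)}{2M\log R}.
\]
\end{lemma}

All proofs are in the appendix.

\section{Example: Posterior Inconsistency in a Gaussian Factor Model}
Consider independent observations from $f_Q=\No(0,I_n+QQ\T)$, with $Q\in\mathcal V^{k,n}$. Up to a constant free of $Q$, the log-density at $y$ is $-\|y\|^2/2+\|Q\T y\|^2/4$. The density is uniformly continuous in $Q$, and its logarithm varies over $Q$ by at most the integrable function $\|y\|^2/4$. Both conditions in Theorem 2 of \citet{xu} therefore hold.

Let $k,L\to\infty$. By \eqref{eq:tree} with $K=k$, there are $Q_0\in\mathcal M^{k,n}$ with $\Phi_k(Q_0)=o(k)$. We have $\tr(Q\T Q_0)\le\sqrt k\|Q\T Q_0\|_F$ and $(I+QQ\T)^{-1}=I-QQ\T/2$. Hence, uniformly over $Q\in\mathcal S^{k,n}$,
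\[
\|Q-Q_0\|_F^2=(2+o(1))k,\qquad
\int f_{Q_0}\log\frac{f_{Q_0}}{f_Q}=\frac{k-\|Q\T Q_0\|_F^2}{4}=(1-o(1))\frac k4 .
\]
The largest divergence between two members of this model is $k/4$. At every sample size, then, every posterior draw is asymptotically as far from the truth in divergence as the model allows. The support theorem applies to true values generated by whitening, and it cannot be extended to all multi-scale true values, even approximately.

Moderate overfitting does not help. For every $Q\in\mathcal S^{K,n}$ and every $K\times K$ loading matrix $D$, multiplying on the left by $I-QQ\T$ gives
\[
\|Q_0Q_0\T-QDQ\T\|_F^2\ge k-\Phi_K(Q_0).
\]
If $\log K=o(k)$ and $K=o(kL/\log L)$, the right side is $(1-o(1))k$ for some multi-scale $Q_0$. To leading order, this is the error of estimating $Q_0Q_0\T$ by zero.

\section{Discussion}
Our bounds depend only on the support, so they are unaffected by changing the distribution of the two values or of the assignments. They also limit the $d$-partition extension suggested by \citet{xu}. Any $K$ columns with $d$ values each lie in the span of $(d-1)K+1$ binary vectors, so for fixed $d$ the required depth falls by at most a factor $d-1+o(1)$. The results are asymptotic and worst-case, and make no numerical claim about the brain network analysis in that paper. Two questions are left open: (i) the size of the remainder $o(k)$ in Theorem~\ref{thm:capture}; (ii) the leading constant when $\log(1/\epsilon)$ is comparable to $L$.

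\appendix
\section*{Appendix}
We write $H$ for Shannon entropy, $H_{\rm d}$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. We use the following published facts.
\begin{enumerate}
\item[(F1)] A random $x\in\mathbb R^d$ satisfies $H_{\rm d}(x)\le(d/2)\log(2\pi e\,\E\|x\|^2/d)$. An integer-valued variable with variance $v$ has entropy at most $\frac12\log\{2\pi e(v+1/12)\}$ \citep{cover}.
\item[(F2)] For $w_1,\ldots,w_n\in\mathbb R^K$ there are weights $t_i\ge0$, at most $4K$ of them non-zero, with $\sum w_iw_i\T\preceq\sum t_iw_iw_i\T\preceq9\sum w_iw_i\T$ \citep{batson}.
\item[(F3)] If $F$ is a convex $\ell$-Lipschitz function evaluated at independent uniform signs, then ${\rm pr}(F>\E F+t)\le\exp\{-t^2/(8\ell^2)\}$ \citep[Theorem 6.10]{boucheron}.
\item[(F4)] An $N\times r$ matrix of independent uniform signs, or of independent standard Gaussians, has operator norm at most $\sqrt N+C_0(\sqrt r+t)$ with probability at least $1-2e^{-t^2}$, where $C_0$ is absolute \citep[Theorem 4.6.1]{vershynin}.
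\end{enumerate}

\subsection*{Proof of Lemma \ref{lem:float}}
\begin{proof}
Let $d=\lfloor\log_2(\lambda/\log^2\lambda)\rfloor$, $d_0=\lfloor d/2-d^{2/3}\rfloor$ and $D=2^{d_0}$, so that $\log D\sim\frac12\log\lambda$. List the subsets of $[d]$ with more than $d_0$ elements as $J_0,\ldots,J_{N-1}$, in order of non-decreasing size. Chebyshev's inequality gives $N\sim2^d$. Let $P$ be the least integer with $D^P>2e^\tau/\gamma$, and let $\ell=\lceil P/N\rceil$. Then
\[
P\sim2\tau/\log\lambda,\qquad \ell\ge(2-o(1))\log(1/\gamma)\log\lambda .
\]
In particular $\ell2^d\sim P$. For large $\lambda$ we also have $D+2\cdot3^d\le D^4$ and $D^{4-\ell}\le\gamma/2$.

Define $\ell$ lists, numbered $j=0,\ldots,\ell-1$, each indexed by the subsets $u\subseteq[d]$:
\[
a_j(u)=\sum_{i=0}^{N-1}D^{i\ell+j}\,2^{|J_i|-d}\,(-1)^{|u\cap J_i|}.
\]
Fix a position $p=i\ell+j<N\ell$ and an integer $t$ with $|t|\le D$. The set $J_i$ has at least $D$ subsets of each parity. Choose a family $\mathcal F$ of $|t|$ of them, all even if $t>0$ and all odd if $t<0$. Sum $a_j(u)$ over all $u$ with $u\cap J_i\in\mathcal F$. The term indexed by $i$ contributes $tD^p$. A term with $J_{i'}\not\subseteq J_i$ contributes zero, as is seen by toggling an element of $J_{i'}\setminus J_i$ in $u$. A term with $J_{i'}\subsetneq J_i$ has $i'<i$, and contributes at most $2^{|J_{i'}|}D^{p-\ell}$ in absolute value. Thus list $j$ has a subset sum within $3^dD^{p-\ell}$ of $tD^p$.

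Given $x$, put $x'=2x/\gamma$, and let $0\le p<P$ satisfy $D^p\le|x'|<D^{p+1}$. Keep the base-$D$ digits of $|x'|$ at positions $\max(0,p-\ell+1),\ldots,p$, and give them the sign of $x'$. These positions are distinct modulo $\ell$, so each digit can be produced from a different list. The total error, including truncation, is at most
\[
1+D^{p-\ell+1}+2\cdot3^dD^{p-\ell}\le1+D^{4-\ell}|x'|\le\gamma|x'|.
\]
Joining the lists and multiplying all their members by $\gamma/2$ proves the lemma.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:embed}}
\begin{proof}
Start with $k$ bi-partitions whose first $h$ encode the distinct rows of $V$. Inspect them in order. If the $j$th splits no cell of level $j-1$ and some cell has at least two elements, replace it by one that splits a cell. This only refines the partitions. Let $F_j$ be the space of vectors constant on the resulting cells at level $j$. These spaces are nested, $\dim F_j\ge\min(j+1,n)\ge j$, and the columns of $V$ lie in $F_h$.

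Choose orthonormal $\vec q_j\in F_j$ successively. If $j=h+i$ with $i\ge1$, and the $i$th column of $V$ is outside the span of $\vec q_1,\ldots,\vec q_{j-1}$, use its normalized residual. Otherwise use any unit vector in $F_j$ orthogonal to the earlier ones. Then $Q_0=(\vec q_1\ldots\vec q_k)$ has the required properties.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:amplify}}
\begin{proof}
Put $\theta=\delta/4$. Choose $R$ so large that $\log(\theta R)\ge6/\delta$ and $\log R\le(1+\delta)\log(\theta R)$, and put $T=R^4$.

For $g\in\{\pm1\}^r$, let $w_s(g)$ attain the maximum in \eqref{eq:gain}. Expand
\[
y_s(g)=R^sA\T w_s(g)=\sum_{J\subseteq[r]}\hat y_s(J)\prod_{j\in J}g_j ,
\]
where $\sum_J\|\hat y_s(J)\|^2=\E\|y_s(g)\|^2\le4r$. Let $B_s$ be the $r\times r$ matrix with columns $\hat y_s(\{j\})$. Let $\sigma_1,\ldots,\sigma_r$ be its singular values, and let $r_s$ be the number that are at least $\theta$. Then
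\begin{equation}\label{eq:sing}
\E\,c_s(g)\le2\tr B_s-\|B_s\|_F^2\le\sum_i(2\sigma_i-\sigma_i^2)\le r_s+2\theta r .
\end{equation}

We now bound $\sum_sr_s$. Independently for each $s$, draw $x_s$ uniformly from $[-1,1]^r$. Given $x_s$, draw $T$ independent sign vectors $g^{(1)},\ldots,g^{(T)}$, each with independent coordinates and mean $x_s/R$. Each of them is marginally uniform. Put
\[
S_s=\sum_{i=1}^Tw_s(g^{(i)})\in\{0,\ldots,T\}^K,\qquad
v_s=R^{s+1}A\T(S_s-\E S_s)/T .
\]
We have
\[
\E(v_s\mid x_s)=\sum_{J\ne\varnothing}R^{1-|J|}\hat y_s(J)\prod_{j\in J}x_{s,j}.
\]
The linear part is $B_sx_s$. The monomials are orthogonal and have second moments at most one, so the terms with $|J|\ge2$ have total second moment at most $4r/R^2$. Also $\E\|v_s-\E(v_s\mid x_s)\|^2\le4rR^2/T=4r/R^2$. These three parts of $v_s$ are mutually orthogonal, so
\[
\E\|v_s-B_sx_s\|^2\le8r/R^2,\qquad \E\|v_s\|^2\le4r/3+8r/R^2\le4r .
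\]

Let $Z_s=\sum_{t=s}^MS_t$ and $Z_{M+1}=0$. The vector
\[
z_s=R^{s+1}A\T(Z_s-\E Z_s)/T=\sum_{t\ge s}R^{s-t}v_t
\]
is a function of $Z_s$. Since the $v_t$ are independent and centered,
\[
\E\|z_s-B_sx_s\|^2\le\frac{8r}{R^2}+\frac{4r}{R^2-1}\le\frac{16r}{R^2}.
\]
Let $P_s$ project onto the $r_s$ right singular directions of $B_s$ with singular value at least $\theta$. The pseudoinverse $(B_sP_s)^+$ has norm at most $1/\theta$, has the same range as $P_s$, and satisfies $(B_sP_s)^+B_s=P_s$. Put $\hat x_s=(B_sP_s)^+z_s$ and $\Lambda_s=\theta RP_s+(I-P_s)$. Then $\E\|\Lambda_s(x_s-\hat x_s)\|^2\le16r+r/3\le17r$ and $\det\Lambda_s=(\theta R)^{r_s}$. By (F1),
\[
H_{\rm d}(x_s\mid Z_s)\le H_{\rm d}(x_s-\hat x_s)\le\frac r2\log(34\pi e)-r_s\log(\theta R).
\]
As $H_{\rm d}(x_s)=r\log2$, this gives $I(x_s;Z_s)\ge r_s\log(\theta R)-3r$.

On the other hand, $Z_{s+1}$ is independent of $(x_s,S_s)$, so
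\[
I(x_s;Z_s)\le I(S_s;Z_s)=H(Z_s)-H(Z_{s+1}).
\]
Each coordinate of $Z_1$ has variance at most $MT^2/4$. Summing over $s$ and applying (F1) yields
\[
\log(\theta R)\sum_sr_s-3rM\le H(Z_1)\le\frac K2(\log M+C),\qquad C=\log(2\pi eT^2).
\]
Together with \eqref{eq:sing} and the choice of $\theta$ and $R$, this proves the lemma.
\end{proof}

\subsection*{A Finite Set of Coefficient Matrices}
The optimal $A$ depends on the target, and its entries can be very large when $W$ is ill-conditioned. The next lemma controls this dependence.

\begin{lemma}\label{lem:net}
For $0<\gamma\le\rho$ there is a set $\mathcal A\subset\mathbb R^{K\times r}$ containing $0$, with
\[
\log|\mathcal A|\le4K^2+4K\log(11nK)+Kr\log(8\rho/\gamma),
\]
such that whenever $W\in\{0,1\}^{n\times K}$ and $\|WA\|_F\le\rho$, some $A'\in\mathcal A$ has $\|W(A-A')\|_F\le\gamma$.
\end{lemma}
\begin{proof}
Apply (F2) to the non-zero rows of $W$, and round the weights up to integers. The weighted sum $\Gamma$ satisfies $W\T W\preceq\Gamma\preceq10W\T W$. Taking traces shows that each weight is at most $10nK$. Hence at most $(2^K\cdot11nK)^{4K}$ matrices $\Gamma$ arise as $W$ varies. For each of them, take a maximal $\gamma$-separated set containing $0$ in the ball of radius $\sqrt{10}\rho$ for the seminorm $\|\Gamma^{1/2}A\|_F$. Comparing volumes in the quotient by the null space bounds its size by $(1+2\sqrt{10}\rho/\gamma)^{Kr}\le(8\rho/\gamma)^{Kr}$. Let $\mathcal A$ be the union of these sets.
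\end{proof}

In both applications, $r\le k$, $K\le kL$ and $\log(\rho/\gamma)=O(L)$. Since $\log n=L+\log k$, this gives $\log|\mathcal A|=O(k^2L^2)$. We multiply $\mathcal A$ by $\sqrt{mM}$ to match the normalization in \eqref{eq:layer}.

\subsection*{Proof of Theorem \ref{thm:capture}}
\begin{proof}
Replacing $K$ by $K+1$ changes each claimed formula by $o(k)$. By \eqref{eq:binary}, it suffices to prove the formulas for $\Psi_K$.

\medskip\noindent\emph{Approximating an arbitrary matrix.}
Let $Q_0\in\mathcal V^{k,n}$ have rows $u_i$, and let $O$ be a Haar-distributed $k\times k$ orthogonal matrix. The expected sum of the fourth powers of the entries of $Q_0O$ is $3\sum_i\|u_i\|^4/(k+2)\le3$. Since $\Psi_K$ is invariant under this rotation, we may assume that this sum is at most $3$ for $Q_0$ itself. For $0<\gamma<1/3$, the entries with magnitude outside
\begin{equation}\label{eq:range}
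\big[\gamma/\sqrt n,\ 1/(\gamma\sqrt k)\big]
\end{equation}
then have sum of squares at most $\gamma^2k+3\gamma^2k$. The interval \eqref{eq:range} has logarithmic length $L/2+2\log(1/\gamma)$.

Fix $\gamma$ and a positive integer $\nu$. Cut \eqref{eq:range} into $\nu$ intervals of equal logarithmic length. This splits the retained entries of each column into $\nu$ vectors with disjoint supports, giving $k\nu$ pieces in all. By Lemma~\ref{lem:float} and rescaling, each piece is approximated entrywise with relative error $\gamma$ by a combination of $\kappa=(1+o(1))L/(\nu\log L)$ binary vectors; zero entries use the empty sum. Approximate the $\min(k\nu,\lfloor K/\kappa\rfloor)$ pieces of largest norm, and replace all other entries by zero. This gives
\[
\Psi_K(Q_0)\ge(1-\gamma^2)(1-4\gamma^2)\min\Big\{k,\ \frac K{\nu\kappa}-\frac1\nu\Big\}.
\]
Letting $\gamma\to0$ and $\nu\to\infty$ after $L\to\infty$ proves the inequality $\ge$ in \eqref{eq:all}.

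\medskip\noindent\emph{Approximating a multi-scale matrix.}
Let $Q_0\in\mathcal M^{k,n}$ and $k\to\infty$. If $K<k$, then $\log_2K=o(k)$ and the preceding bound suffices. Otherwise put $j=\min\{k,\lfloor\log_2(K/k)\rfloor\}$, so that $j=\min\{k,\log_2K\}-o(k)$. The indicators of the cells at level $j$ span a space containing the first $j$ columns, and there are at most $K/k$ of them. Passing to a subsequence, the number $r=k-j$ of remaining columns is either $o(k)$ or at least a fixed positive multiple of $k$. In the first case we are done. In the second, $\log(n/r)\sim L$, and we apply the preceding bound to these $r$ columns with the remaining binary vectors. We obtain
\[
\Psi_K(Q_0)\ge j+\min\{r,\ (1-o(1))K\log L/L\}-o(k),
\]
which is the inequality $\ge$ in \eqref{eq:tree}.

\medskip
For the reverse inequalities we may assume $K\le kL$, and for \eqref{eq:tree} also $\log_2K\le k$, since otherwise the claimed minimum is $k$. Fix $\delta\in(0,1)$ and take $R,C$ from Lemma~\ref{lem:amplify}. By passing to a subsequence, it is enough to treat the following two cases.

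\medskip\noindent\emph{Hard matrices when $k\le\sqrt L$.}
Put $M_1=M_0(2^k)\sim L/(2\log R)$. For \eqref{eq:all}, take $M=M_1$ and $h=0$. For \eqref{eq:tree}, take
\[
M=\min(M_1,Kk),\qquad h=\lceil\log_2(M+1)\rceil\le\log_2K+o(k).
\]
If $h\ge k$, the desired bound is trivial. Otherwise let $r=k-h$, and let every $G_s$ list all $m=2^r$ sign vectors. The layered matrix satisfies $V\T V=I_r$.

For \eqref{eq:all}, take $Q_0=V$. For \eqref{eq:tree}, let the first $h$ bi-partitions read successive binary digits of the layer number, starting with the least significant, where the zero rows have number $0$. Zero rows exist because $m\sum_sR^{2s}<n$. Level $j\le h$ then has $\min(2^j,M+1)\ge j$ cells, so we can choose $h$ orthonormal columns adapted to these levels. They are constant on each layer, and each column of $V$ sums to zero on each layer, so they are orthogonal to $V$. Append the columns of $V$, and let bi-partition $h+i$ record whether the $i$th column of $V$ is positive. The result is a matrix $Q_0\in\mathcal M^{k,n}$.

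In both cases, \eqref{eq:layer} shows that $\Psi_K(V)=\max_AM^{-1}\sum_s\E\,c_s(g)$. By \eqref{eq:transfer} and Lemma~\ref{lem:amplify},
\[
\Psi_K(Q_0)\le h+\delta k+(1+\delta)\frac{K(\log M+C)}{2M\log R}.
\]
The last term is $(1+\delta+o(1))K\log L/L$ if $M=M_1$. If $M=Kk$, it is $O(1)=o(k)$, because $\log_2K\le k$. Combining this with $\Psi_K(Q_0)\le k$ and letting $\delta\to0$ proves both bounds.

\medskip\noindent\emph{Hard matrices when $k>\sqrt L$.}
Take $m=k\lceil L^2\rceil$, $M=M_0(m)\sim L/(2\log R)$, $h=\lceil\log_2(mM+1)\rceil=o(k)$ and $r=k-h$. Fill $G$ with independent uniform signs, and write $g_{s,i}$ for the rows of $G_s$. Then $\|V\|_F^2=r$. By (F4), $\|V\|_\op\le1+o(1)$ with probability tending to one.

Take $\mathcal A$ from Lemma~\ref{lem:net} with $\rho=\sqrt r$ and $\gamma=\delta\sqrt r$. For fixed $A$, the function
\[
F_A(G)=\frac1{mM}\sum_{s,i}c_s(g_{s,i})
\]
is convex and $4\sqrt{r/(mM)}$-Lipschitz. By (F3), it exceeds its mean by more than $\delta r$ with probability at most $\exp(-\delta^2rmM/128)$. Here $rmM$ is of order $k^2L^3$, whereas $\log|\mathcal A|=O(k^2L^2)$. We can therefore fix $G$ such that the operator norm bound holds and $F_A(G)\le\E F_A+\delta r$ for all $A\in\mathcal A$.

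An optimal approximation of $V$ is an orthogonal projection of $V$. Both it and its residual have norm at most $\sqrt r$. By Lemma~\ref{lem:net} and \eqref{eq:layer}, some $A\in\mathcal A$ therefore satisfies $r-F_A(G)\le r-\Psi_K(V)+3\delta r$. Lemma~\ref{lem:amplify} now gives
\[
\Psi_K(V)\le5\delta r+(1+\delta+o(1))K\log L/L .
\]
Lemma~\ref{lem:embed} and \eqref{eq:transfer} provide $Q_0\in\mathcal M^{k,n}$ with $\Psi_K(Q_0)\le\Psi_K(V)+o(k)$. Using $\Psi_K(Q_0)\le k$ and letting $\delta\to0$ proves the inequality $\le$ in both \eqref{eq:all} and \eqref{eq:tree}.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:depth}}
\begin{proof}
The function $\phi(K)=\log_2K+K\log L/L$ is increasing, and the remainder in \eqref{eq:tree} is uniform in $K$. Fix a small $\delta>0$. In the first regime, $\phi(2^{(1+\delta)\alpha k})\ge(1+\delta)\alpha k$, while $\phi(2^{(1-\delta)\alpha k})=(1-\delta)\alpha k+o(1)$ because $2^{(1-\delta)\alpha k}\le L^{1-\delta}$. In the second, $\Delta=\alpha k-\log_2L$ is of order $k$, and $\log L=O(k)$. Hence
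\[
\phi\{(1\pm\delta)\Delta L/\log L\}=\alpha k\pm\delta\Delta+o(k).
\]
In each regime, \eqref{eq:tree} and the trivial bound $K^*\le n$ place $K^*$ eventually between the two arguments of $\phi$, up to rounding. Let $\delta\to0$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:accuracy}}
\begin{proof}
For the upper bound, rotate $Q_0$ as in the proof of Theorem~\ref{thm:capture} and take $\gamma=\epsilon/3$. Apply Lemma~\ref{lem:float} to the whole interval \eqref{eq:range}, separately for each column. Here $\tau\sim L/2$ and $\log\lambda\sim\log(L/b)$. This uses $(1+o(1))kL/\log(L/b)$ binary vectors, and the squared error is at most $5\gamma^2k\le\epsilon^2k$. Now apply \eqref{eq:binary}.

For the lower bound, let $K$ be one plus the maximum of $K_\epsilon$ over the class considered. Then $K\le kL$ eventually, and by \eqref{eq:binary} every $Q_0$ in the class satisfies $k-\Psi_K(Q_0)\le\epsilon^2k$. Take
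\[
R=\lceil1/\epsilon\rceil,\qquad m=k\lceil L^2\rceil,\qquad M=M_0(m)\sim L/(2b).
\]
For $\mathcal V^{k,n}$, take $r=k$. For $\mathcal M^{k,n}$, take $r=k-\lceil\log_2(mM+1)\rceil$, which is $(1-o(1))k$ because $k/\log L\to\infty$. Fill $G$ with independent standard Gaussians. For every outcome, the columns of $V$ lie in the column space of a member of the class, by Lemma~\ref{lem:embed} in the multi-scale case. By \eqref{eq:transfer}, its best approximation has squared error at most $\epsilon^2k\|V\|_\op^2$.

Take $\mathcal A$ from Lemma~\ref{lem:net} with $\rho=\sqrt r/\epsilon$ and $\gamma=\epsilon\sqrt r$. Let $A\in\mathcal A$ minimize \eqref{eq:layer}, and let $W_s$ be the minimizers on its right side. Break ties in a fixed order, so that $W_s$ is a function of $(G_s,A)$. Comparison with $W_s=0$ gives $\|R^sW_sA\|_F\le2\|G_s\|_F$.

If $\|V\|_F\le\rho$, the minimized value of \eqref{eq:layer} is at most $2\epsilon^2k\|V\|_\op^2+2\epsilon^2r$. Otherwise it is at most $\|V\|_F^2\le\|V\|_F^4/\rho^2$, since $0\in\mathcal A$. We have $\E\|V\|_\op^2=O(1)$ by (F4), and $\E\|V\|_F^4\le3r^2$. Consequently
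\begin{equation}\label{eq:distortion}
\frac1M\sum_s\Delta_s=O(\epsilon^2),\qquad\text{where }\ \Delta_s=\frac{\E\|G_s-R^sW_sA\|_F^2}{mr}.
\end{equation}

Let $\xi=(\xi_1,\ldots,\xi_M)$ be independent uniform signs, independent of $G$, and put $Z=\sum_s\xi_sW_s$. Each of the $mK$ entries of $Z$ is an integer with variance at most $M$. By (F1),
\begin{equation}\label{eq:upperinfo}
I(G;Z,A\mid\xi)\le\log|\mathcal A|+H(Z)\le O(k^2L^2)+\frac{mK}2\{\log M+O(1)\}.
\end{equation}

Write $G_{<s}=(G_1,\ldots,G_{s-1})$. From $(Z,A,\xi,G_{<s})$ one can compute $W_1,\ldots,W_{s-1}$, and hence
\[
\hat G_s=\xi_sR^s\Big(Z-\sum_{t<s}\xi_tW_t\Big)A
=R^sW_sA+\sum_{t>s}\xi_s\xi_tR^{s-t}(R^tW_tA).
\]
Averaging over the signs removes the cross terms, so
\[
\frac{\E\|G_s-\hat G_s\|_F^2}{mr}\le\Delta_s+\frac4{R^2-1}\le\Delta_s+6\epsilon^2 .
\]
The block $G_s$ is standard Gaussian and independent of $(G_{<s},\xi)$. The chain rule, (F1), Jensen's inequality and \eqref{eq:distortion} give
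\[
I(G;Z,A\mid\xi)=\sum_sI(G_s;Z,A\mid G_{<s},\xi)
\ge\frac{mr}2\sum_s\log\frac1{\Delta_s+6\epsilon^2}\ge mrM\{b-O(1)\}.
\]
The right side is $(1-o(1))mkL/2$. In \eqref{eq:upperinfo} we have $k^2L^2=o(mkL)$ and $\log M\sim\log(L/b)$. Therefore $K\ge(1-o(1))kL/\log(L/b)$. This quantity tends to infinity, so the same bound holds for $K-1$.
\end{proof}

\end{document}
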